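# Rounding the Spectral Relaxation of 0-1 Semidefinite Programming: Cheeger Inequalities from Eigenvalue Growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The normalized $k$-cut problem is a 0-1 semidefinite program. Its spectral relaxation has value $\sigma_k=\lambda_1+\dots+\lambda_k$, the sum of the $k$ smallest Laplacian eigenvalues. Known worst-case guarantees for rounding this relaxation deteriorate with $k$. We show that the loss can be bounded by the growth of the spectrum instead. Let $N(\lambda)$ count the eigenvalues not exceeding $\lambda$. For every graph with nonnegative weights, every $k$, and every $t$ above a large absolute constant, we construct a partition into exactly $k$ clusters with normalized cut
$$O\big(\sqrt{k\sigma_k\Gamma}\big),\qquad \Gamma=t+t^{-1}\ln\big(N(t\lambda_k)/k\big).$$
No gap between consecutive eigenvalues is assumed. A companion inequality bounds the worst conductance in a family of disjoint clusters. Both bounds are optimal up to constants in the range where the logarithmic term dominates. Consequently, a graph can violate a $k$-independent Cheeger inequality by a large factor only if its spectrum grows exponentially above $\lambda_k$, like that of the hypercube.

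**Key words.** Spectral clustering, Normalized cut, 0-1 semidefinite programming, Higher-order Cheeger inequality, Rounding.

## 1 Introduction

Spectral clustering embeds a data set by a few eigenvectors of a similarity graph and then extracts clusters from the embedding [15]. Peng [12] showed that the normalized $k$-cut problem is exactly a 0-1 semidefinite program (0-1 SDP), and that the eigenvector computation solves a relaxation of it. A central question in that work is how to estimate the quality of the extracted clustering. Its 2-approximation theorems concern an objective that differs from the normalized cut by an additive constant, and they require an exact solution of the reduced problem.

In the present paper we compare the cut itself with the relaxation. Since the whole spectrum can be computed, we ask what the eigenvalues discarded by the relaxation reveal about the loss in rounding.

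Let $\rho_k$ be the least possible value of the largest conductance among $k$ disjoint sets. Lee, Oveis Gharan and Trevisan [4] proved $\rho_k=O(k^2\sqrt{\lambda_k})$ and $\rho_k=O(\sqrt{\lambda_{2k}\log k})$; see also Louis et al. [6]. Li [5] recently obtained $\rho_k=O(\sqrt{\lambda_k\log(k+1)})$. The noisy hypercube shows that this is the best bound of the form $f(k)\sqrt{\lambda_k}$.

Several results use further information. The closest to ours is [4, Theorem 1.3]: if $\lambda_{4k}\ge C(\log k)^2\lambda_{2k}$, then $\rho_k=O(\sqrt{\lambda_{2k}})$. Kwok et al. [3] proved $\rho_k=O(lk^6\lambda_k/\sqrt{\lambda_l})$ for $l>k$. Arora, Barak and Steurer [1] find one small set of conductance $O(\sqrt{\lambda_k\log_k n})$ in a regular graph on $n$ vertices. The structure theorems of [7, 13] assume that $\lambda_{k+1}$ is large compared with the optimal conductance, which is not a condition on the spectrum alone.

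Our bounds hold for every graph. Their loss depends on the number of eigenvalues below $t\lambda_k$, where $t$ is any number exceeding an absolute constant $t_0$.

- If $N(t_0\lambda_k)=O(k)$, the normalized cut with exactly $k$ clusters is $O(\sqrt{k\sigma_k})$. This covers spectra of polynomial growth, which need have no gaps.
- The factor $(\log k)^2$ in the above theorem of [4] can be removed. The index $4k$ can also be replaced by $Mk$, at a cost of $\sqrt{\log M}$ in the conductance.
- If the normalized cut is at least $\sqrt{Kk\sigma_k}>0$, then $N(t\lambda_k)\ge ke^{cKt}$ throughout $t_0\le t\le cK$, where $c>0$ is absolute.

When the spectrum grows very fast, Li's bound can be the better one.

We use several known ideas. The angular geometry of the spectral embedding and the hypercube example come from [4], and Gaussian rounding of the embedding from [6]. The relation between high moments of eigenfunctions and small sets appears in [2], and the use of power maps to compare $\ell_p$ and $\ell_2$ energies in [8]. Lemma 3.2 combines the step approximation of [3] with trimming as in [14]. Counting pieces that either expand or split in two, and the boundary inequality in Lemma 3.7, have close counterparts in [5, 11]. The main new step is Lemma 3.4, which turns a bound on the number of eigenvalues into a family of localized functions.

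Section 2 describes the model, states the bounds and shows that they are sharp. Section 3 gives the rounding algorithms and their analysis. Section 4 contains concluding remarks.

## 2 0-1 SDP and its spectral relaxation

This section has three parts. We first recall the model, then state the bounds, and finally give matching examples.

### 2.1 The model

Let $X$ be a set of $n$ points. Let $W=[w_{xy}]$ be symmetric and entrywise nonnegative, with degrees $\mu_x=\sum_yw_{xy}>0$, and put $D=\operatorname{diag}(\mu)$. Write $\mu(S)=\sum_{x\in S}\mu_x$ and $w(S,T)=\sum_{x\in S,y\in T}w_{xy}$. The conductance of a nonempty set is $\phi(S)=w(S,S^c)/\mu(S)$.

Let $\mathrm{Ncut}_k$ be the minimum of $\sum_i\phi(S_i)$ over partitions into $k$ nonempty parts. By [12, Theorem 2.2], after a constant shift of the objective, it is the value of the 0-1 SDP
$$
\begin{aligned}
\min\quad&\operatorname{Tr}\big((I-D^{-1/2}WD^{-1/2})Z\big)\\
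&Z\mu^{1/2}=\mu^{1/2},\quad \operatorname{Tr}Z=k,\quad Z\ge0,\quad Z^2=Z=Z^T .
\end{aligned}\tag{1}
$$

We use the inner product $\langle f,g\rangle=\sum_x\mu_xf_xg_x$ with norm $\|\cdot\|$. The Laplacian $L=I-D^{-1}W$ is self-adjoint, with eigenvalues $0=\lambda_1\le\dots\le\lambda_n$. Dropping $Z\ge0$ from (1) gives the spectral relaxation, so
$$\sigma_k=\lambda_1+\dots+\lambda_k\le\mathrm{Ncut}_k.$$

Following Miclo [9], let $\Lambda_\ell$ be the minimum of $\max_i\langle g_i,Lg_i\rangle/\|g_i\|^2$ over $\ell$ nonzero functions with disjoint supports. By [4, Lemmas 2.1 and 2.2],
$$\lambda_\ell/2\le\Lambda_\ell,\qquad \rho_\ell\le\sqrt{2\Lambda_\ell},\tag{2}$$
and the sets in the second inequality are level sets of the $|g_i|$.

### 2.2 Bounds in terms of eigenvalue growth

Put $N(\lambda)=\#\{i:\lambda_i\le\lambda\}$. The constants $t_0$ and $C$ below are absolute.

**Theorem 2.1.** *Let $1\le\ell\le k\le n$ and $t\ge t_0$, and put*
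$$H=\ln\frac{N(t\lambda_k)-\ell+1}{k-\ell+1}.$$
*Then*
$$\tfrac12\rho_\ell^2\le\Lambda_\ell\le C\lambda_k\Big(t+\frac Ht\Big).$$

**Theorem 2.2.** *Let $1\le k\le n$ and $t\ge t_0$, and put $\Gamma=t+t^{-1}\ln(N(t\lambda_k)/k)$. Then*
$$\sigma_k\le\mathrm{Ncut}_k\le C\sqrt{k\sigma_k\Gamma}.$$

Both theorems are proved constructively in Section 3. They have the following consequences.

**Corollary 2.3.** *The following hold with absolute implied constants and an absolute $c>0$.*

1. *If $N(t_0\lambda_k)\le Mk$ with $M\ge2$, then $\mathrm{Ncut}_k=O(\sqrt{k\sigma_k\ln M})$ and $\rho_{\lceil k/2\rceil}=O(\sqrt{\lambda_k\ln M})$.*
2. *If $N(t_0\lambda_k)\le k+s$, then $\rho_k=O(\sqrt{\lambda_k\ln(s+2)})$.*
3. *If $d\ge2$ and $N(t\lambda_k)\le kt^{d/2}$ for all $t\ge t_0$, then $\mathrm{Ncut}_k=O((d\ln d)^{1/4}\sqrt{k\sigma_k})$.*
4. *If $\mathrm{Ncut}_k^2\ge Kk\sigma_k>0$, then $N(t\lambda_k)\ge ke^{cKt}$ for all $t_0\le t\le cK$.*

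*Proof.* Take $t=t_0$ in the first two statements and $t=\max\{t_0,\sqrt{d\ln d}\}$ in the third. In the fourth, Theorem 2.2 gives $\Gamma\ge K/C^2$, so $c=1/(2C^2)$ works. □

### 2.3 Sharpness

**Proposition 2.4.** *Let $\nu\ge16$ be an integer and $1\le t\le\frac12\ln\nu$.*

1. *If $2\sqrt\nu+3\le\ell\le k\le2\ell$, there is a graph with $\lambda_k=1/\ln\nu$, $H\le2t\ln(\nu+1)$ and $\rho_\ell\ge1/5$.*
2. *If $\nu+1$ divides $k$, there is a graph with $\lambda_k=1/\ln\nu$, $N(t\lambda_k)\le k(\nu+1)^{2t}$ and $\mathrm{Ncut}_k\ge3k/20$.*

*Proof.* Let $W$ be the noise operator on $\{\pm1\}^\nu$ with correlation $\kappa=1-1/\ln\nu$. Its Laplacian eigenvalues are $1-\kappa^i$, with multiplicities $\binom\nu i$. The inequality $1-\kappa^i\le t/\ln\nu\le1/2$ forces $i\le2t$. Hence at most $(\nu+1)^{2t}$ eigenvalues are at most $t/\ln\nu$.

By the small-set expansion theorem [10, Section 9.5], a set of relative size $\alpha$ has $1-\phi\le\alpha^{(1-\kappa)/(1+\kappa)}$. For $\alpha\le\nu^{-1/2}$ this gives $\phi\ge1-e^{-1/4}>1/5$.

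Take $b$ disjoint copies of this graph and $a$ isolated vertices with loops. A set with $\phi<1/5$ meets some component in a set with $\phi<1/5$. So there are at most $a+b\lfloor\sqrt\nu\rfloor$ disjoint sets of this kind.

The second statement follows with $a=0$ and $b=k/(\nu+1)$. For the first, put
$$j=k-\ell+1,\qquad b=\lceil2j/\nu\rceil\le j,\qquad a=\ell-1-b\lfloor\sqrt\nu\rfloor\ge0.$$
Then $\rho_\ell\ge1/5$. Since $a+b<k\le a+b(\nu+1)$, we have $\lambda_k=1/\ln\nu$. Finally $N(t\lambda_k)-\ell+1\le j(\nu+1)^{2t}$. □

Given $t$ and a prescribed bound on $H$ that is at least a large constant times $t^2$, choose $\ln(\nu+1)$ just below $H/(2t)$. The proposition shows that the order $H/t$ in Theorem 2.1 cannot be improved, and likewise for Theorem 2.2.

## 3 Rounding algorithms

This section has five parts. The first reduces Theorem 2.1 to finding sets of constant conductance in an auxiliary graph. The second and third show how to find one such set. The fourth collects $\ell$ of them, and the last treats the normalized cut.

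### 3.1 Reduction to constant conductance

If $\lambda_k=0$, the connected components prove Theorem 2.1. Assume $\lambda_k>0$, write $m=N(t\lambda_k)$, and set
$$\varepsilon=\frac{c_0}{t+H/t},\quad \eta=\frac1{1600},\quad\theta_1=2100\varepsilon,\quad\theta_2=\frac{60\theta_1}{\eta^3},\quad t_0=\frac{32\theta_2}{\varepsilon},\quad q=\Big\lfloor\frac{2t}{t_0}\Big\rfloor .$$
The number $t_0$ is absolute and does not depend on $c_0$. The absolute constant $c_0$ is chosen small enough that $t\varepsilon\le1$, $\theta_2\le10^{-5}$, and (8) below holds. Note that
$$q\ge2,\qquad t/t_0\le q\le t,\qquad 4q\theta_2\le t\varepsilon/4.$$

Let $P=(I+\varepsilon L/\lambda_k)^{-1}$ and $\Delta=I-P$. Expanding $P$ in powers of $D^{-1}W$ shows that it is entrywise nonnegative. It is self-adjoint, $P\mathbf 1=\mathbf 1$, and $0\preceq\Delta\preceq I$. The operator $\Delta$ has at least $k$ eigenvalues at most $\varepsilon$. It has at most $m$ eigenvalues at most $t\varepsilon/2$, since $t\varepsilon/(1+t\varepsilon)\ge t\varepsilon/2$.

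We work in the graph with weights $p_{xy}=\mu_xP(x,y)$, whose degrees are again $\mu_x$. Put
$$\mathcal E(f)=\langle f,\Delta f\rangle=\sum_{\{x,y\}}p_{xy}|f_x-f_y|^2,\qquad\psi(S)=\frac{\mathcal E(\mathbf 1_S)}{\mu(S)}.$$
Functions may be vector valued, with operators acting on each coordinate. We write $|\cdot|$ and $u\cdot v$ for the Euclidean norm and product. We shall use
$$\mathcal E(f+g)\le2\mathcal E(f)+2\|g\|^2,\tag{3}$$
and, for functions with disjoint supports,
$$\mathcal E\Big(\sum_if_i\Big)\le2\sum_i\mathcal E(f_i).\tag{4}$$

Call a nonempty set $S$ *good* if $\psi(S)\le1/4$. Call a nonempty set $A$ an *expander* if every $f$ with $\mu$-mean zero on $A$ satisfies
$$\|f\mathbf 1_A\|^2\le512\sum_{\{x,y\}\subset A}p_{xy}(f_x-f_y)^2.$$
Cheeger's inequality gives the following two facts. In both, the set is found by a sweep over level sets.

- **(C1)** If $g\ne0$ and $\mathcal E(g)\le\|g\|^2/32$, the support of $g$ contains a good set.
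- **(C2)** If $A$ is not an expander, some $B\subset A$ has $0<\mu(B)\le\mu(A)/2$ and $p(B,A\setminus B)\le\mu(B)/16$.

**Lemma 3.1.** *If there are $\ell$ disjoint good sets, then $\Lambda_\ell\le4\lambda_k/\varepsilon$.*

*Proof.* For each of the sets $S$ take $g=(P\mathbf 1_S-\frac12)_+$. The functions $P\mathbf 1_S$ are nonnegative and sum to at most one, so these supports are disjoint. We have $\langle g,\mathbf 1_S\rangle\ge(\frac12-\psi(S))\mu(S)\ge\mu(S)/4$, and therefore $\|g\|^2\ge\mu(S)/16$. Moreover,
$$\langle g,Lg\rangle\le\langle P\mathbf 1_S,LP\mathbf 1_S\rangle\le\langle\mathbf 1_S,LP\mathbf 1_S\rangle=\frac{\lambda_k}{\varepsilon}\psi(S)\mu(S).\qquad\square$$

**Lemma 3.2.** *Let $g\ge0$ be nonzero with $\mathcal E(g)\le\theta\|g\|^2$, where $0<\theta\le10^{-5}$. Then the support of $g$ contains two disjoint good sets or an expander $A$ with $\psi(A)\le324\theta$.*

*Proof.* Normalize $\|g\|=1$ and choose $b>0$ with $\|(g-b)_+\|^2=32\theta$. By (C1), $\{g>b\}$ contains a good set. The function $v=\min(g,b-g)_+$ is supported in $\{0<g<b\}$ and has $\mathcal E(v)\le\theta$. If $\|v\|^2\ge32\theta$, it gives a second good set.

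Otherwise $S=\{g>b/2\}$ satisfies $\|g-b\mathbf 1_S\|^2\le64\theta$. Thus $\mathcal E(b\mathbf 1_S)\le81\theta$ and $\|b\mathbf 1_S\|^2\ge1/2$, so $\delta:=\psi(S)\le162\theta$.

Start with $A=S$ and write $R=S\setminus A$. While $A$ is not an expander and $\mu(R)\le8\delta\mu(S)$, remove from $A$ the set given by (C2). At all times $p(R,A)\le\mu(R)/16$. Since $8\delta\le0.1$, we also have $\mu(A)\ge0.45\mu(S)$. Both $\mathcal E(\mathbf 1_A)$ and $\mathcal E(\mathbf 1_R)$ are at most $\delta\mu(S)+\mu(R)/16$.

If the process ends with $\mu(R)\le8\delta\mu(S)$, then $A$ is an expander and $\psi(A)\le2\delta$. Otherwise $\psi(R)\le\frac18+\frac1{16}$ and $\psi(A)\le(\delta+\frac1{16})/0.45\le\frac14$, so both sets are good. □

An *atom* is an expander with $\psi\le\theta_2$. In particular, atoms are good.

For $\Omega\subseteq X$, let $\Delta_\Omega$ be the compression of $\Delta$ to functions supported in $\Omega$. Let $N_\Omega(\theta)$ count its eigenvalues at most $\theta$. This count is monotone in $\Omega$. The next lemma shows that removing an atom costs at most one low eigenvalue, and lowers the upper count by one as well.

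**Lemma 3.3.** *Let $\Omega$ be the complement of $a<\ell$ disjoint atoms, and let $d=k-a$. Then $N_\Omega(\theta_1)\ge d$ and $N_\Omega(4q\theta_2)\le e^Hd$.*

*Proof.* In the span of the first $k$ eigenfunctions of $\Delta$, consider the functions with mean zero on every atom. They form a space of dimension at least $d$. Adding the expander inequalities gives $\|f\mathbf 1_{\Omega^c}\|^2\le512\varepsilon\|f\|^2$ on this space. Hence $\|f\mathbf 1_\Omega\|^2\ge\|f\|^2/2$, and (3) gives $\mathcal E(f\mathbf 1_\Omega)\le1026\varepsilon\|f\|^2$. This proves the first claim.

Next take the span of the indicators of the atoms and the eigenfunctions of $\Delta_\Omega$ with eigenvalue at most $4q\theta_2$. By (4), $\mathcal E(f)\le\frac12t\varepsilon\|f\|^2$ on this span. So $N_\Omega(4q\theta_2)\le m-a$. Finally $(m-a)/(k-a)\le e^H$, because $m\ge k$ and $a\le\ell-1$. □

### 3.2 Localized functions from slow eigenvalue growth

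**Lemma 3.4.** *Let $U\subseteq X$, $\theta>0$ and $K,M\ge1$, and let $e\ge1$ be an integer. Suppose $N_U(\theta)\ge e$ and $N_U(4q\theta)\le Me$. Let $r$ be a function with $\|r\|^2\le Ke$. Then there are at most $n$ nonnegative functions $\Phi_x$ supported in $U$, and sets $E_x$, such that $h=(\sum_x\Phi_x^2)^{1/2}$ is nonzero and*

- *(a) $\sum_x\mathcal E(\Phi_x)\le2q\theta\|h\|^2$ and $\mathcal E(h)\le2\theta\|h\|^2$;*
- *(b) $\sum_x\|\Phi_x\mathbf 1_{E_x^c}\|^2\le10^{-4}\|h\|^2$;*
- *(c) $\|r\mathbf 1_{E_x}\|^2\le T:=(10^6KM^{1/q})^3$ for every $x$.*

The bound on $\mathcal E(h)$ has no factor $q$. This is why $t$ and $H/t$ are added, and not multiplied, in Theorem 2.1.

*Proof.* Let the coordinates of $F:X\to\mathbb R^e$ be the first $e$ orthonormal eigenfunctions of $\Delta_U$. On $U$ we have $\Delta F=\Theta F$, where $\Theta$ is diagonal and $0\preceq\Theta\preceq\theta I$. For $F_x\ne0$ put $u_x=F_x/|F_x|$ and $\pi_x=\mu_x|F_x|^2$. Then
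$$\sum_x\pi_x=e,\qquad\sum_x\pi_x(v\cdot u_x)^2=|v|^2\quad(v\in\mathbb R^e).\tag{5}$$
Define the norm $|v|_*=\big(\sum_x\pi_x(v\cdot u_x)^{2q}\big)^{1/(2q)}$, which is at most $|v|$. For a matrix $A$, put $V(A)^2=\sum_y\mu_y|AF_y|_*^2$.

*Step 1: a lower bound on $V(I)$.* Let $G_x=|F_x|u_x^{\otimes q}$, with $G_x=0$ when $F_x=0$. Since $1-c^q\le q(1-c)$ on $[-1,1]$, we have $|G_x-G_y|^2\le q|F_x-F_y|^2$. Thus $\|G\|^2=e$ and $\mathcal E(G)\le q\theta e$. Let $Q$ be the spectral projection of $\Delta_U$ for $[0,4q\theta]$. Its rank is at most $Me$, and $\|QG\|^2\ge3e/4$.

Let $X_0=\{y:F_y\ne0,\ |u_y|_*^{2q}\le1/(100M)\}$. Let $Y$ be the operator with kernel $G_x\cdot G_y$ on $X_0\times X_0$, with respect to $\mu$. Its Hilbert–Schmidt norm satisfies
$$\|Y\|_{HS}^2=\sum_{x,y\in X_0}\pi_x\pi_y(u_x\cdot u_y)^{2q}\le\frac e{100M}.$$
Therefore $\|Q(G\mathbf 1_{X_0})\|^2=\operatorname{Tr}(QY)\le\sqrt{Me}\,\|Y\|_{HS}\le e/10$. It follows that $\|G\mathbf 1_{X_0^c}\|\ge(\sqrt{3/4}-\sqrt{1/10})\sqrt e\ge\sqrt e/2$. Hence
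$$V(I)^2\ge\frac e4(100M)^{-1/q}\ge\frac e{40M^{1/q}}.\tag{6}$$

*Step 2: the functions.* The matrices $A_j=(\Theta/\theta)^j$, $j\ge0$, are contractions, so $V(A_j)\le\sqrt e$. Take the first $j$ with $V(A_{j+1})\le2V(A_j)$. Then $V(A_j)\ge V(I)$. Put
$$a_y=A_jF_y,\qquad h_y=|a_y|_*,\qquad\Phi_x(y)=\sqrt{\pi_x}\,h_y^{1-q}|a_y\cdot u_x|^q,$$
with $\Phi_x(y)=0$ when $a_y=0$. Then $\sum_x\Phi_x^2=h^2$ and $\|h\|=V(A_j)$.

Let $J_y=h_y^{2-2q}\sum_x\pi_x(a_y\cdot u_x)^{2q-1}u_x$, with $J_y=0$ when $a_y=0$. Hölder's inequality gives $J_y\cdot v\le h_y|v|_*$.

Fix $y,y'$ with $a_y,a_{y'}\neq0$. Write $\alpha_x=a_y\cdot u_x/h_y$ and $\beta_x=a_{y'}\cdot u_x/h_{y'}$. Since $\sum_x\pi_x\alpha_x^{2q}=\sum_x\pi_x\beta_x^{2q}=1$, expansion gives
$$
\begin{aligned}
(J_y-J_{y'})\cdot(a_y-a_{y'})&=(h_y-h_{y'})^2+h_yh_{y'}\sum_x\pi_x(\alpha_x^{2q-1}-\beta_x^{2q-1})(\alpha_x-\beta_x),\\
\sum_x(\Phi_x(y)-\Phi_x(y'))^2&=(h_y-h_{y'})^2+h_yh_{y'}\sum_x\pi_x(|\alpha_x|^q-|\beta_x|^q)^2 .
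\end{aligned}
$$
If $a_y$ or $a_{y'}$ vanishes, both identities hold without their last terms. The Cauchy–Schwarz inequality applied to $\int_\beta^\alpha q|s|^{q-1}ds$ gives the Stroock–Varopoulos inequality
$$(|\alpha|^q-|\beta|^q)^2\le\frac{q^2}{2q-1}(\alpha^{2q-1}-\beta^{2q-1})(\alpha-\beta),$$
and $q^2/(2q-1)\le q$. Summing over pairs with weights $p_{yy'}$, we obtain
$$\mathcal E(h)\le\langle J,\Delta a\rangle,\qquad\sum_x\mathcal E(\Phi_x)\le q\langle J,\Delta a\rangle.$$
Now $J$ vanishes outside $U$, and $\Delta a=\theta A_{j+1}F$ on $U$. So $\langle J,\Delta a\rangle\le\theta V(A_j)V(A_{j+1})\le2\theta\|h\|^2$, which proves (a).

*Step 3: the sets.* Put $\bar r=(r^2+|F|^2)^{1/2}$, $\omega^2=10^{-6}/(KM^{1/q})$, and
$$E_x=\{y:|a_y\cdot u_x|\ge\omega^3\bar r_y\}.$$
Since $\sum_y\mu_y(a_y\cdot u_x)^2=|A_ju_x|^2\le1$, we get $\|r\mathbf 1_{E_x}\|^2\le\omega^{-6}=T$. This is (c).

By (6), the points with $h_y<\omega\bar r_y$ contribute at most $2\omega^2Ke\le8\cdot10^{-5}\|h\|^2$ to the sum in (b). At any other point with $h_y>0$, (5) and $|a_y|\le\bar r_y$ give
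$$\sum_{x:\,y\notin E_x}\frac{\Phi_x(y)^2}{h_y^2}\le\frac{(\omega^3\bar r_y)^{2q-2}|a_y|^2}{h_y^{2q}}\le\omega^{4q-6}\le\omega^2\le10^{-6}.$$
This proves (b). □

### 3.3 Finding one narrow set

Fix $\Omega$ and $d$ as in Lemma 3.3. From now on, the coordinates of $F:X\to\mathbb R^d$ are the first $d$ orthonormal eigenfunctions of $\Delta_\Omega$. We call $\|F\mathbf 1_S\|^2$ the *mass* of $S$. The total mass is $d$, and $\mathcal E(F)\le\theta_1d$.

We first rescale $F$ so that it varies slowly with respect to every weight of low energy.

**Lemma 3.5.** *There is a function $s\ge|F|$, positive on $\Omega$, with $\|s\|^2\le9d$, such that $z=F/s$ satisfies*
$$\sum_{\{x,y\}\subset\Omega}p_{xy}h_xh_y|z_x-z_y|^2\le\mathcal E(h)+5\theta_1\|h\|^2\tag{7}$$
*for every $h\ge0$ supported in $\Omega$.*

*Proof.* Choose $c>0$ with $\|c\mathbf 1_\Omega\|=\sqrt d/2$, and put
$$s=2\theta_1(\Delta_\Omega+\theta_1I)^{-1}(|F|+c\mathbf 1_\Omega).$$
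The inverse is entrywise nonnegative, has positive diagonal, and has norm at most $1/\theta_1$. So $\|s\|\le3\sqrt d$, and on $\Omega$ we have $s>0$ and $\Delta s\ge-\theta_1s$. Also $\Delta|F|\le|\Delta F|\le\theta_1|F|$ on $\Omega$, which implies $s\ge|F|$. Set $s=0$ and $z=0$ outside $\Omega$.

For $x\in\Omega$ let $R_x=\sum_yP(x,y)s_y|z_y-z_x|^2$. Expansion gives
$$R=-\Delta(s|z|^2)+2z\cdot\Delta F-|z|^2\Delta s .$$
The function $v=s(2-|z|^2)$ lies between $s$ and $2s$. On $\Omega$ it satisfies
$$\Delta v=R+(2+|z|^2)\Delta s-2z\cdot\Delta F\ge R-5\theta_1s.$$
From $2h_xh_y\le h_x^2v_y/v_x+h_y^2v_x/v_y$ we obtain
$$\mathcal E(h)\ge\sum_{x\in\Omega}\mu_xh_x^2\frac{(\Delta v)_x}{v_x}\ge\sum_{x\in\Omega}\mu_xh_x^2\frac{R_x}{2s_x}-5\theta_1\|h\|^2.$$
The same elementary inequality, with $s$ in place of $v$, shows that the last sum is at least the left side of (7). □

Call $B\subseteq\Omega$ *narrow*, with center $\zeta\in\mathbb R^d$, if $\{y\in B:|z_y-\zeta|>\eta\}$ has mass at most $\theta_1$. Subsets of narrow sets are narrow.

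**Lemma 3.6.** *If $U\subseteq\Omega$ and $N_U(\theta_2)\ge\eta d/2$, then $U$ contains a good narrow set.*

*Proof.* By Lemma 3.3 we may apply Lemma 3.4 with
$$\theta=\theta_2,\quad e=\lceil\eta d/2\rceil,\quad M=2\exp(H)/\eta,\quad K=2/\eta,\quad r=|F|.$$
Then $\ln T=O(1+H/t)$. Put $\beta=4\eta^{-2}\big(4+\sqrt{2\ln(10T/\theta_1)}\big)$. For a sufficiently small absolute $c_0$,
$$(2q+7\beta^2)\theta_2=O\big(\varepsilon(t+H/t+\ln(1/\varepsilon))\big)=O\big(c_0\ln(1/c_0)\big)\le10^{-4}.\tag{8}$$

Define the unit vectors $\tilde z_y=(z_y,1)/\sqrt{1+|z_y|^2}$. Since $|z|\le1$,
$$\tfrac12|z_y-z_{y'}|\le|\tilde z_y-\tilde z_{y'}|\le|z_y-z_{y'}|.$$
For $\gamma\in\mathbb R^{d+1}$ let
$$g_{x,\gamma}(y)=\Phi_x(y)\exp(\beta\,\gamma\cdot\tilde z_y-\beta^2).$$
When $\gamma$ is standard Gaussian, the product of the exponential factors at $y$ and $y'$ has mean $\exp(-\beta^2|\tilde z_y-\tilde z_{y'}|^2/2)$. Hence $\sum_x\mathbb E\|g_{x,\gamma}\|^2=\|h\|^2$. By Lemma 3.4(a), (7) and (8),
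$$\sum_x\mathbb E\,\mathcal E(g_{x,\gamma})\le\sum_x\mathcal E(\Phi_x)+\beta^2\sum_{\{y,y'\}}p_{yy'}h_yh_{y'}|z_y-z_{y'}|^2\le10^{-4}\|h\|^2.\tag{9}$$

Now draw $(x,y)$ with probability $\mu_y\Phi_x(y)^2/\|h\|^2$. Put $\gamma=2\beta\tilde z_y+\xi$, where $\xi$ is an independent standard Gaussian vector. With respect to counting measure in $x,y$ and standard Gaussian measure in $\gamma$, the triple has density $\mu_yg_{x,\gamma}(y)^2/\|h\|^2$. Write $g=g_{x,\gamma}$ and
$$B=\{y'\in E_x\cap U:\ \gamma\cdot\tilde z_{y'}\ge2\beta-4\}.$$

If $|z_{y'}-z_y|>\eta$, then $\gamma\cdot\tilde z_{y'}\le2\beta-\beta\eta^2/4+\xi\cdot\tilde z_{y'}$. Given $(x,y)$, such a point therefore belongs to $B$ with probability at most $\theta_1/(10T)$. By Lemma 3.4(c) and Markov's inequality, $B$ is narrow with center $z_y$ with probability at least $0.9$.

By Lemma 3.4(b) and the Gaussian tail at $4$, $\Pr[y\notin B]\le2\cdot10^{-4}$. Together with (9), this gives
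$$\mathbb E\,\frac{\mathcal E(g)+\|g\mathbf 1_{B^c}\|^2}{\|g\|^2}\le3\cdot10^{-4}$$
under the law of the triple. The ratio is thus at most $0.003$ with probability at least $0.9$. In that case (3) gives $\mathcal E(g\mathbf 1_B)\le0.006\|g\|^2\le\|g\mathbf 1_B\|^2/32$.

Both events occur with probability at least $0.8$, and then (C1) gives a good narrow set. □

### 3.4 An algorithm for disjoint clusters

The algorithm can be described as follows.

**Algorithm 1: Disjoint good sets**

**Step 1:** Start with no atoms.

**Step 2:** If there are $\ell$ atoms, return them. Otherwise compute $\Omega$, $d$, $F$ and $z$ for the current atoms, and put $U=\Omega$ and $\mathcal B=\emptyset$.

**Step 3:** While $|\mathcal B|<d$ and $N_U(\theta_2)\ge\eta d/2$, find a good narrow set in $U$ by Lemma 3.6, add it to $\mathcal B$, and remove it from $U$. If $|\mathcal B|=d$, return $\mathcal B$ and the atoms.

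**Step 4:** From the centers of $\mathcal B$, construct at least $0.7d$ nonzero functions $g_j\ge0$ with disjoint supports in $\Omega$ and $\mathcal E(g_j)\le4000\theta_1\|g_j\|^2$. Apply Lemma 3.2 to each. If one of them yields an expander, add it to the atoms and go to Step 2. Otherwise return the resulting good sets and the atoms.

*Proof of Theorem 2.1.* Suppose first that the functions in Step 4 can be constructed. An expander found there is an atom, because $324\cdot4000\theta_1\le\theta_2$. If none is found, there are at least $1.4d$ disjoint good sets in $\Omega$. So the algorithm returns at least $\ell$ disjoint good sets, and Lemma 3.1 and (2) give the theorem.

It remains to construct the $g_j$. In Step 4 we have $|\mathcal B|<d$ and $N_U(\theta_2)<\eta d/2$.

*Most of the mass lies near the centers.* Let $\delta_y$ be the distance from $z_y$ to the nearest center, with $\delta_y=\infty$ if there are no centers. Put $\chi_y=\min\{1,(\delta_y-\eta)_+/\eta\}$. Then
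$$|\chi_xF_x-\chi_yF_y|\le|F_x-F_y|+\eta^{-1}\min(|F_x|,|F_y|)\,|z_x-z_y|.$$
Applying (7) with $h=|F|$ gives $\mathcal E(\chi F)\le14\theta_1d/\eta^2$.

Let $\tilde F=\chi F\mathbf 1_U$. The sets of $\mathcal B$ are narrow, so $\|\chi F-\tilde F\|^2\le\theta_1d$. By (3),
$$\mathcal E(\tilde F)\le30\theta_1d/\eta^2=\theta_2\eta d/2.$$
Let $Q$ be the spectral projection of $\Delta_U$ for $[0,\theta_2]$. Then $\|(I-Q)\tilde F\|^2\le\eta d/2$. The coordinates of $F$ are orthonormal and $0\le\chi\le1$, so Bessel's inequality gives $\|Q\tilde F\|^2\le\operatorname{rank}Q<\eta d/2$. Hence $\|\chi F\|^2\le(\eta+\theta_1)d\le2\eta d$.

*There are many heavy cones.* The points with $\delta_y\ge2\eta$ have mass at most $2\eta d$. Those with $|z_y|<\sqrt\eta$ have mass at most $\eta\|s\|^2\le9\eta d$. Assign every other point to a nearest center, which is necessarily nonzero.

This gives fewer than $d$ disjoint sets $C_j$, of total mass at least $(1-11\eta)d$. If $v_j$ is the unit vector in the direction of the $j$th center, then
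$$F_y\cdot v_j\ge\sqrt{1-4\eta}\,|F_y|\qquad(y\in C_j).$$
Since $\|F\cdot v_j\|=1$, each $C_j$ has mass at most $1+5\eta$. Call $j$ *heavy* if $C_j$ has mass at least $0.9$. The number of heavy indices is at least $(0.1-11\eta)d/(0.1+5\eta)\ge0.9d$.

Let $i\ne j$ be heavy. Then $\|(F\cdot v_i)\mathbf 1_{C_j}\|^2\le1-0.9(1-4\eta)<0.103$. So for some $y\in C_j$ the angle between $F_y$ and $v_i$ exceeds $70^\circ$. The angle between $F_y$ and $v_j$ is below $3^\circ$. Thus $v_i$ and $v_j$ are more than $60^\circ$ apart.

*The functions.* For heavy $j$ put
$$g_j=\big(F\cdot v_j-\tfrac{\sqrt3}2|F|\big)_+.$$
These functions have disjoint supports, and $\|g_j\|^2\ge0.9(0.998-0.867)^2\ge1/100$. Each is a $2$-Lipschitz function of $F$, and a pair of points meets at most two supports. Therefore $\sum_j\mathcal E(g_j)\le8\theta_1d$. At most $0.2d$ of the functions have $\mathcal E(g_j)>40\theta_1$, and the others are as required. □

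### 3.5 An algorithm for the normalized cut

For $\ell=k$, Theorem 2.1 involves the difference $N(t\lambda_k)-k$. For $\ell\le0.99k$ it involves only the ratio $N(t\lambda_k)/k$. We now combine families for several values of $\ell$, so that only a few clusters incur the larger losses. From here on we use the original weights, and write $\partial S=w(S,S^c)$.

**Lemma 3.7.** *Let $A_1,\dots,A_{k-j}$ be disjoint sets of conductance at most $\alpha$, and let $R_1,\dots,R_k$ be disjoint nonempty sets. There are $k$ disjoint nonempty sets of which all but at most $2j$ have conductance at most $\alpha$. The exceptional sets lie in distinct sets $R_i$ and have conductance at most $3\phi(R_i)+2\alpha$.*

*Proof.* Replace each $A_i$ by a nonempty subset minimizing $\partial S-\alpha\mu(S)$ over all subsets of $A_i$. One exists because the value at $A_i$ is nonpositive, and its conductance is still at most $\alpha$. Comparing it with $A_i\setminus T$ gives
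$$w(T,A_i^c)\le w(T,A_i\setminus T)+\alpha\mu(T)\qquad(T\subseteq A_i).\tag{10}$$

Fix $R$ in the second family. Its pieces are $T_i=R\cap A_i$ and $T_0=R\setminus\bigcup_iA_i$. Put $b=\sum_{i\ge1}w(T_i,A_i\setminus T_i)$, so that $b+w(T_0,R^c)\le\partial R$. By (10),
$$\sum_{i\ge1}\partial T_i\le2b+\alpha\mu(R),\qquad\partial T_0\le w(T_0,R^c)+b+\alpha\mu(R).$$
Hence some nonempty piece has conductance at most $3\phi(R)+2\alpha$. Select one such piece for each $R$.

Suppose $n_i$ selected pieces lie in $A_i$, and $n_0$ lie outside all the $A_i$. Then $n_0+\sum_{i\ge1}(n_i-1)_+\ge j$. Starting from the $A_i$, we can therefore increase the size of the family by one, $j$ times. Each step does one of the following:

- it adds a piece lying outside all the $A_i$;
- it replaces some $A_i$ by two selected pieces inside it;
- it adds a further piece of an $A_i$ already replaced.

At most $2j$ pieces are used. □

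*Proof of Theorem 2.2.* For $i\ge1$ put $j_i=\lfloor k/64^i\rfloor$, and let $i^*$ be the first index with $j_i=0$. Apply Theorem 2.1 with $(k-2j_i,\,k-j_i)$ in place of $(\ell,k)$. Since $j_i+1\ge k/64^i$,
$$\lambda_{k-j_i}\le\frac{\sigma_k}{j_i+1}\le\frac{64^i\sigma_k}k,\qquad H\le\ln\frac{N(t\lambda_k)}k+i\ln64 .$$
We obtain a family $\mathcal A_i$ of $k-2j_i$ disjoint sets of conductance at most
$$\alpha_i=C'8^i\sqrt{i\,\Gamma\sigma_k/k},$$
where $C'$ is absolute.

Put $\mathcal R_{i^*}=\mathcal A_{i^*}$. For $i=i^*-1,\dots,1$, let $\mathcal R_i$ result from Lemma 3.7 applied to $\mathcal A_i$ and $\mathcal R_{i+1}$. The excess $e_i=\sum_{S\in\mathcal R_i}(\phi(S)-\alpha_i)_+$ satisfies $e_{i^*}=0$ and
$$e_i\le4j_i(\alpha_i+3\alpha_{i+1})+3e_{i+1}\le16j_i\alpha_{i+1}+3e_{i+1}.$$
Since $3\cdot8<64$,
$$\sum_{S\in\mathcal R_1}\phi(S)\le k\alpha_1+16\sum_{i\ge1}3^{i-1}j_i\alpha_{i+1}=O\big(\sqrt{k\sigma_k\Gamma}\big).$$

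Finally, add all unassigned points to a set of largest volume in $\mathcal R_1$. Its boundary is then at most the sum of the other boundaries, so its conductance is at most the sum of the other conductances. The total at most doubles, and the result is a partition into $k$ nonempty parts. □

We close with the complexity, counting real arithmetic, elementary functions, eigendecompositions and random samples as basic operations.

- Algorithm 1 has at most $k$ rounds, each with at most $k$ calls to Lemma 3.6.
- Each trial in that lemma succeeds with probability at least $0.8$, and success can be checked.
- By (6), the index $j$ in Lemma 3.4 is $O(\log n)$. The tensor powers occur only in the analysis.
- Expanders are recognized by an eigenvalue computation.
- The minimization in Lemma 3.7 is a minimum cut problem.

Thus the clusters in both theorems are found in an expected number of operations polynomial in $n$ and $\log t$.

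## 4 Conclusions

We have bounded the loss in rounding the spectral relaxation of the 0-1 SDP (1) in terms of the growth of the eigenvalue counting function. The bounds can be evaluated from the spectrum before any clustering is done. They show that a gap after $\lambda_k$ is not needed for a $k$-independent Cheeger inequality, and that every bad instance shares the exponential spectral growth of the hypercube.

Two questions are left open. First, we made no attempt to optimize constants, and our $t_0$ is of order $10^{16}$. The noisy hypercube shows that Theorem 2.1 fails for every fixed $t<2$, and we do not know whether it holds in full generality for every fixed $t>2$. Second, Proposition 2.4 establishes sharpness when $H$ is at least of order $t^2$. For smaller $H$, optimizing over $t$ gives a loss of $O(1+\sqrt H)$, and we have no matching example.
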